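# Drift in Gaussian Moment Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian moment propagation (GMP) refines a Gaussian posterior approximation one coordinate at a time, and is meant to be run to convergence. We ask whether doing so preserves the accuracy of a good starting value. For smooth log-concave posteriors of fixed dimension, the answer depends on the sample size $n$ and on the smallest eigenvalue $\Lambda$ of the posterior correlation matrix. If $n^2\Lambda$ is large, GMP converges from the usual starting values, and its marginals have total variation error $O\{n^{-1}+(n^2\Lambda)^{-1}\}$. This threshold is sharp. When $\Lambda$ is of order $n^{-2}$, GMP can converge to marginals that are too narrow by a fixed factor, even in exact arithmetic and when started from the exact posterior moments. In a Poisson regression with an orthogonal design and counts $(n,n,N,N)$, the iterates remain accurate if and only if $N=o(n^3)$, and we find the limiting variance deficit explicitly. Reversing the one-dimensional projection in GMP removes the dependence on $\Lambda$.

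## 1 Introduction

Deterministic approximations are widely used in Bayesian inference when simulation is too expensive. The Laplace approximation, Gaussian variational Bayes (GVB) and expectation propagation (EP) each return a Gaussian density. Since posterior marginals are often skewed, it is common to follow them with a one-dimensional correction (Tierney and Kadane, 1986; Rue et al., 2009; Cseke and Heskes, 2011).

Gaussian moment propagation, introduced by Ormerod et al. (2022), feeds such a correction back into the Gaussian. It forms a local approximation to one marginal, transfers its mean and variance to the joint Gaussian, and cycles through the coordinates. Those authors obtain very accurate marginals in their experiments and prove that the updates preserve positive definiteness. They also report sensitivity to the starting value and occasional numerical instability. Convergence and accuracy are left open.

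Much more is known about related methods. Dehaene and Barthelmé (2018) study EP in large samples, and Katsevich and Rigollet (2024) bound the error of GVB. Corrections to the Laplace approximation are analysed by Tang and Reid (2021), Durante et al. (2024), and Katsevich and Katsevich (2026). These results do not cover the feedback step. Moreover, the Laplace approximation, GVB and EP commute with linear changes of parameter, whereas GMP depends on the chosen coordinates.

This paper asks whether the feedback is safe: if GMP starts from an accurate Gaussian, does it remain accurate? The answer is no in general. Each moment matching step makes a variance adjustment proportional to the squared skewness of one coordinate. When the coordinates are nearly collinear, these adjustments can be almost incompatible. GMP then reconciles them by slowly building a correlation that the posterior does not have.

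The closest precedent we know is Kaczmarz's method for linear equations. It cycles on inconsistent systems (Tanabe, 1971), and with noisy data it can improve at first and deteriorate later (Elfving et al., 2014). In GMP the perturbation is produced by the algorithm itself, and its effect can be calculated.

We obtain four results. First, an elementary inequality bounds the error of the GMP marginals by the Kullback–Leibler (KL) divergence of the current Gaussian. Second, we prove convergence and an error bound that separates the effects of sample size, initialization and collinearity. Third, we derive the limiting dynamics at the critical level of collinearity, which show that the bound is sharp and that GMP can be inconsistent. Finally, we give a modified update that is safe in every parametrization.

Section 2 reviews GMP, and Section 3 states the main results. Section 4 gives examples and Section 5 concludes. The longer proofs are in the Supplementary Material.

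## 2 Gaussian moment propagation

Let $\pi$ be a posterior density on $\mathbb R^d$, with marginals $\pi_k$, and let $q$ be a Gaussian density, with marginals $q_k$. The local GMP marginal for coordinate $k$ is

$$
r_k(\theta_k)\propto\exp\big[\mathbb E_{q(\theta_{-k}\mid\theta_k)}\{\log\pi(\theta)\}\big].
$$

The update $U_k$ keeps $q(\theta_{-k}\mid\theta_k)$ and replaces $q_k$ by the Gaussian with the mean and variance of $r_k$. Since $r_k$ depends only on the retained conditional, $U_kU_k=U_k$. A *sweep* applies $U_1,\ldots,U_d$ in turn, and $q^j$ denotes the Gaussian after $j$ sweeps. All integrals are assumed to be computed exactly.

An update multiplies $q$ by a function of $\theta_k$. As in Gaussian iterative proportional scaling (Speed and Kiiveri, 1986), it therefore changes only the $(k,k)$ entry of the precision matrix.

Write

$$
F(q)=\mathrm{KL}(q\,\|\,\pi),\qquad \mathrm{err}(q)=\max_k\mathrm{TV}(r_k,\pi_k),
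$$

where TV is total variation distance. Thus $1-\mathrm{err}(q)$ is the minimum accuracy tabulated by Ormerod et al. (2022).

### 2.1 A bound for the local marginals

Let $\delta_k(\theta_k)\ge0$ be the KL divergence of $q(\theta_{-k}\mid\theta_k)$ from $\pi(\theta_{-k}\mid\theta_k)$. The entropy of a Gaussian conditional does not depend on $\theta_k$. Together with the chain rule for KL divergence, this gives

$$
r_k=\pi_ke^{-\delta_k}/Z_k,\qquad F(q)=\mathrm{KL}(q_k\,\|\,r_k)-\log Z_k, \tag{1}
$$

where $Z_k=\int\pi_ke^{-\delta_k}$. The first relation is the conditional identity behind GMP, and it also underlies the grid-based method of Ormerod (2011).

**Theorem 1.** *For any posterior and any Gaussian $q$ with $F(q)<\infty$, we have $r_k\le e^{F(q)}\pi_k$ for every $k$. Consequently,*

$$
\mathrm{err}(q)\le1-e^{-F(q)}\le F(q).
$$

*Proof.* By (1), $Z_k\ge e^{-F(q)}$, which gives the pointwise bound. Then $\mathrm{TV}(r_k,\pi_k)=\int(r_k-\pi_k)_+\le1-e^{-F(q)}$. ∎

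Pinsker's inequality gives only $\sqrt{F(q)/2}$ for the Gaussian marginals $q_k$. Theorem 1 thus explains the gain from the local correction. It also shows that a good starting value can be spoiled only if the iteration increases $F$.

## 3 Stability and drift

### 3.1 Setting

Let $\widehat\theta$ be the posterior mode and let $\widehat H$ be the Hessian of $-\log\pi$ there. We use the standardized variable $x=\widehat H^{1/2}(\theta-\widehat\theta)$, rotated when convenient, and write its posterior as $\pi(x)\propto e^{-V(x)}$. The dimension $d$ is fixed, and $V$ may depend on $n$.

- **(A1)** $V$ is convex and four times continuously differentiable, with $V(0)=0$, $\nabla V(0)=0$ and $\nabla^2V(0)=I$.
- **(A2)** For a constant $K$ and all $x$, we have $\|\nabla^3V(x)\|\le Kn^{-1/2}e^{K|x|}$ and $\|\nabla^4V(x)\|\le Kn^{-1}e^{K|x|}$.

Condition (A2) expresses the usual large-sample scaling. Both conditions hold for logistic, probit and Poisson regression with a fixed Gaussian prior, provided that the covariates and the mode are bounded and the eigenvalues of $\widehat H/n$ are bounded away from zero. They are unaffected by linear reparametrization.

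Under these conditions $F(q)=O(n^{-1})$ when $q$ is the Laplace approximation, the GVB approximation, or the Gaussian with the exact posterior moments (Lemma 1). We call these the *standard starting values*.

Each $\theta_k$ is an affine function of $u_k^Tx$ for some vector $u_k$, and rescaling $u_k$ does not affect GMP. When the $u_k$ have unit length, their Gram matrix $\Gamma$ is the correlation matrix of the Laplace approximation. We measure collinearity by

$$
\Lambda=\lambda_{\min}(\Gamma).
$$

For $q=\mathcal N(\mu,\Sigma)$ in the variable $x$, put $P=\Sigma^{-1}$ and $h=P\mu$. In these natural parameters, $U_k$ has the form

$$
h\leftarrow h+\nu u_k,\qquad P\leftarrow P+\tau u_ku_k^T \tag{2}
$$

for scalars $\nu$ and $\tau$. The part of the initial error that no update can remove is therefore

$$
\omega=\min_{\tau_1,\ldots,\tau_d}\Big\|P^0+\sum_k\tau_ku_ku_k^T-I\Big\|_F .
$$

In the original coordinates, $\omega$ depends on $q^0$ only through the off-diagonal entries of its precision matrix. For the standard starting values, $\omega=O(n^{-1/2})$.

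### 3.2 Convergence and accuracy

**Theorem 2.** *Assume (A1) and (A2). There are constants $c,C>0$, depending only on $d$ and $K$, such that the following hold when $n\ge C$ and $F(q^0)\le c$.*

*(a) In every parametrization, $\mathrm{err}(q^j)\le F(q^0)+Cj/n^2$ for all $j$.*

*(b) If $n^2\Lambda\ge C$, then $q^j$ converges geometrically to a Gaussian $q^\star$ that is fixed by every $U_k$. Moreover,*

$$
\mathrm{err}(q^\star)\le C\Big(\frac1n+\omega^2+\frac1{n^2\Lambda}\Big),\qquad
\sup_j\mathrm{err}(q^j)\le C\Big(\frac1n+F(q^0)+\frac1{n^2\Lambda}\Big).
$$

The proof is in Supplementary Section B. For a standard starting value, the two parts combine to give

$$
\mathrm{err}(q^j)=O\Big(\frac1n+\frac{\min(j,\Lambda^{-1})}{n^2}\Big). \tag{3}
$$

Failure therefore requires both $\Lambda=O(n^{-2})$ and at least of order $n^2$ sweeps. We show next that it occurs at exactly these scales.

### 3.3 Drift at the critical scale

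The mechanism can be seen in the fixed-point equations. Put $\sigma_k^2=u_k^T\Sigma u_k$ and $c_k=\Sigma u_k/\sigma_k$. By Lemma 2, a Gaussian that is fixed by $U_k$ satisfies

$$
u_k^T\Sigma\big(\mathbb E_q\nabla^2V-P\big)\Sigma u_k=\tfrac12\sigma_k^2\big\{\nabla^3V(0)[c_k,c_k,c_k]\big\}^2+O(n^{-3/2}). \tag{4}
$$

The left side is a quadratic form in $u_k$. The right side has order $n^{-1}$ and is generally not a quadratic form. Quadratic forms on a plane have only three coefficients, so four coplanar vectors generally give inconsistent equations. If the vectors lie at distance $\lambda$ from a plane, the equations can be reconciled, but this takes a change in $q$ of order $1/(n\lambda)$.

To make this precise, take $d=4$ and write $x=(x',x'')\in\mathbb R^2\times\mathbb R^2$.

- **(A3)** We have $u_k=(v_k,\lambda m_k)$, where $\lambda=\lambda_n>0$ and $n\lambda\to\ell\in[0,\infty)$. The fixed unit vectors $v_k\in\mathbb R^2$ lie on four distinct lines, and the fixed vectors $(v_k,m_k)$ form a basis of $\mathbb R^4$.
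- **(A4)** The cubic form $\sqrt n\,\nabla^3V(0)[x,x,x]$ converges to a cubic form $\gamma(x)$.

Under (A3), $\Lambda$ has order $\lambda^2$. Any three of the matrices $v_kv_k^T$ are linearly independent. There is therefore a vector $\alpha$, unique up to scale and with no zero entries, such that $\sum_k\alpha_kv_kv_k^T=0$. Put

$$
B=\sum_k\alpha_kv_km_k^T .
$$

The $2\times4$ matrix $\sum_k\alpha_kv_k(v_k^T,m_k^T)=(0,B)$ has rank two, so $B$ is invertible. For $\beta\in\mathbb R$, define

$$
S_\beta=(I+\beta^2BB^T)^{-1},\qquad \rho_k(\beta)=v_k^TS_\beta v_k,\qquad
c_k(\beta)=\frac{(S_\beta v_k,\,-\beta B^TS_\beta v_k)}{\sqrt{\rho_k(\beta)}},
$$

and

$$
\Phi(\beta)=-\frac14\sum_k\alpha_k\,\rho_k(\beta)\,\gamma\{c_k(\beta)\}^2-\ell\beta\operatorname{tr}(BB^TS_\beta). \tag{5}
$$

Here $\beta$ measures the spurious dependence between $x'$ and $x''$. The first term of $\Phi$ is the force exerted by moment matching, and the second pulls the approximation back towards the posterior.

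If $\Phi(0)\neq0$, we choose the sign of $\alpha$ so that $\Phi(0)>0$. The vectors $c_k(\beta)$ have unit length. Hence, as $\beta\to\infty$, the first term of (5) is $O(\beta^{-2})$, while for $\ell>0$ the second is asymptotic to $-2\ell/\beta$. So for $\ell>0$ the function $\Phi$ has a first positive zero $\beta^\star$.

**Theorem 3.** *Assume (A1) to (A4), $\Phi(0)>0$ and $F(q^0)\to0$. Express the $k$th marginals in the variable $u_k^Tx$, so that $\pi_k\to\mathcal N(0,1)$.*

*(a) Suppose that $\ell>0$ and $\Phi'(\beta^\star)<0$. Then GMP converges for all large $n$. As $n\to\infty$, the local marginals at its limit satisfy*

$$
r_k\to\mathcal N\{0,\rho_k(\beta^\star)\},\qquad\text{where }\rho_k(\beta^\star)<1,\qquad k=1,\ldots,4.
$$

*(b) Let $\ell\ge0$, and let $\beta>0$ be such that $\Phi>0$ on $[0,\beta]$. Then there are sweep numbers $j_n$ of order $n/\lambda$ at which $r_k\to\mathcal N\{0,\rho_k(\beta)\}$ for every $k$.*

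*All these limits hold in total variation, together with convergence of the means and variances.*

The proof is in Supplementary Section C. For large $\ell$, the zero $\beta^\star$ has order $\ell^{-1}$ and the condition $\Phi'(\beta^\star)<0$ holds automatically. The limiting error then has order $\ell^{-2}$, which is the order of $(n^2\Lambda)^{-1}$. When $\ell>0$, part (b) shows that a fixed error appears after order $n^2$ sweeps. Both scales in (3) are therefore sharp. Appending independent standard Gaussian coordinates extends this conclusion to every $d\ge4$.

### 3.4 A variational update

Identity (1) suggests a remedy. GMP minimizes $\mathrm{KL}(r_k\,\|\,q_k)$ over Gaussian $q_k$, but the divergence appearing in $F$ is $\mathrm{KL}(q_k\,\|\,r_k)$. Define the *variational update* by

$$
q_k\leftarrow\operatorname*{arg\,min}_{\mathcal N(a,s^2)}\mathrm{KL}\{\mathcal N(a,s^2)\,\|\,r_k\}, \tag{6}
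$$

again keeping $q(\theta_{-k}\mid\theta_k)$. For a log-concave posterior this is a convex problem in the two variables $(a,s)$. The densities $r_k$ are still the reported marginals.

**Theorem 4.** *Use the update (6), with $F(q^0)<\infty$. For any posterior for which the minima are attained, $\mathrm{err}(q^j)\le1-e^{-F(q^0)}$ for all $j$. Under (A1) and (A2), with $n$ large and a standard starting value, the iterates converge and $\sup_j\mathrm{err}(q^j)\le C/n$. Neither $C$ nor the required size of $n$ depends on the parametrization.*

## 4 Examples

### 4.1 Poisson regression

Consider counts at four ordered levels, modelled with orthonormal polynomial contrasts. Let $y_i\sim\mathrm{Poisson}(e^{\eta_i})$ independently, with $\eta=X\theta$ and prior $\theta\sim\mathcal N(0,\sigma_0^2I)$, where $\sigma_0$ is fixed. The columns of $X$ are

$$
\tfrac12(1,1,1,1),\quad \tfrac1{\sqrt{20}}(-3,-1,1,3),\quad \tfrac12(1,-1,-1,1),\quad \tfrac1{\sqrt{20}}(-1,3,-3,1).
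$$

Suppose that we observe $y=(n,n,N,N)$, with $N\ge n$.

**Result 1.** *Run GMP from a standard starting value and let $n\to\infty$.*

*(a) If $N/n^3\to0$, then GMP converges and $\sup_j\mathrm{err}(q^j)=O(n^{-1}+N/n^3)$.*

*(b) If $N/n^3\to\zeta\in(0,\infty)$, then GMP converges for large $n$. For each of the four coefficients, the ratio of the final GMP variance to the posterior variance tends to the unique root $\rho\in(0,1)$ of*

$$
1-\rho=\Big(\frac3{50}\Big)^2\zeta\,\rho^7 . \tag{7}
$$

*(c) If $N/n^3\to\infty$, there are sweep numbers $j_n$ at which $\mathrm{TV}(r_k,\pi_k)\to1$ for all four coefficients.*

*Proof.* Since $X$ is orthogonal, the $\eta_i$ are independent under the posterior. Let $\widehat\eta_i$ be their modes and put $\widehat y_i=e^{\widehat\eta_i}+\sigma_0^{-2}$, so that $\widehat y_i/y_i\to1$. Take $x_i=\widehat y_i^{1/2}(\eta_i-\widehat\eta_i)$. For $j\ge3$, the $j$th derivative of $V$ in $x_i$ is

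$$
e^{\widehat\eta_i}\,\widehat y_i^{-j/2}\exp\big(x_i\widehat y_i^{-1/2}\big),
$$

and the mixed derivatives vanish. Thus (A1) and (A2) hold.

Put $\lambda^2=\widehat y_1/\widehat y_3\sim n/N$. The Laplace covariance of $\theta$ has eigenvalues $1/\widehat y_i$ and constant diagonal, so $\Lambda=2\lambda^2/(1+\lambda^2)$. Part (a) follows from Theorem 2.

In cases (b) and (c), set $x'=(x_1,x_2)$ and $x''=(x_4,x_3)$. Condition (A3) holds with $\ell=\zeta^{-1/2}$ and $\ell=0$ respectively, with $m_k=(-1)^{k+1}v_k$, and with

$$
v_1=\frac{(1,1)}{\sqrt2},\quad v_2=\frac{(-3,-1)}{\sqrt{10}},\quad v_3=\frac{(1,-1)}{\sqrt2},\quad v_4=\frac{(-1,3)}{\sqrt{10}}.
$$

Condition (A4) holds with $\gamma(x)=x_1^3+x_2^3$.

Both $\{v_1,v_3\}$ and $\{v_2,v_4\}$ are orthonormal bases, so we may take $\alpha=\frac12(1,-1,1,-1)$. Then $B=I$, and every $\rho_k(\beta)$ equals $\rho=1/(1+\beta^2)$. The four values of $\gamma\{(v_k,0)\}^2$ are $0.5$, $0.784$, $0$ and $0.676$, and $\gamma\{c_k(\beta)\}^2=\rho^3\gamma\{(v_k,0)\}^2$. Hence

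$$
\Phi(\beta)=2\rho\Big(\frac3{50}\rho^3-\ell\beta\Big).
$$

For $\ell>0$ the bracket has negative derivative on $[0,\infty)$, so Theorem 3(a) applies. Squaring $\ell\beta=3\rho^3/50$ and using $\beta^2=(1-\rho)/\rho$ gives (7). For $\ell=0$, Theorem 3(b) applies to every $\beta>0$. Letting $\beta$ tend to infinity sufficiently slowly gives (c). ∎

Variance ratios of $0.9$, $0.8$ and $0.5$ correspond to $\zeta\approx58$, $265$ and $1.8\times10^4$. In all three cases of Result 1, the first $n$ sweeps have error $O(n^{-1})$. It is continued iteration that destroys this accuracy, and larger counts in the two well-observed groups make the final answer worse.

### 4.2 General skewed posteriors

The same failure can be produced for almost any limiting skewness.

**Result 2.** *Let $d=4$ and assume (A1), (A2) and (A4). Suppose that $\gamma(x)$ is not of the form $|x|^2a^Tx$. Then there is a sequence of linear parametrizations, with $\Lambda$ of order $n^{-2}$, in which GMP converges from each standard starting value for large $n$, and all four limiting variance ratios are less than one.*

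*Proof.* The polynomial $|x|^2$ is irreducible over $\mathbb C$ and does not divide $\gamma$. By the Nullstellensatz, $\gamma$ is nonzero at some complex zero of $\sum_ix_i^2$. After scaling, this zero is $a+ib$ with $a$ and $b$ orthonormal.

The trigonometric polynomial $\gamma(a\cos t+b\sin t)$ then has degree three, so its square has degree six. Hence $\gamma^2$ does not agree with any quadratic form on the unit circle of this plane. Interpolate $\gamma^2$ by a quadratic form at three unit vectors $v_1,v_2,v_3$ on distinct lines, and choose a unit vector $v_4$ at which the two disagree. Taking this plane as the $x'$-plane, we obtain $\Phi(0)\ne0$.

Finally, set $m_1=m_2=0$, $m_3=(1,0)$, $m_4=(0,1)$ and $\lambda=\ell/n$ with $\ell$ large. Theorem 3(a) gives the result. ∎

## 5 Conclusion

The local marginals of GMP have error at most the KL divergence of the Gaussian from which they are built. Feeding their moments back into that Gaussian is a convergent and consistent procedure when $n^2\Lambda\to\infty$, given a standard starting value. It can be inconsistent when $n^2\Lambda$ remains bounded. Limiting the number of sweeps to $O(n)$, or using the variational update, retains error $O(n^{-1})$ in every parametrization.

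The drift is slow, and we do not claim that it caused the instability reported by Ormerod et al. (2022). Our convergence results require a fixed dimension and a smooth log-concave posterior, so they do not cover the Bayesian Lasso. Theorem 1 and the first part of Theorem 4 have no such restrictions. We have not determined the sharp threshold for $d\le3$, or how it changes when $d$ grows with $n$.

---

# Supplementary Material

## A Moment results

Throughout, (A1) and (A2) hold, $\varepsilon=n^{-1/2}$, and $n$ is sufficiently large. We identify a Gaussian with $z=(h,P)$, use the Euclidean and Frobenius inner products, and put $z_0=(0,I)$.

Estimates in this section are uniform over $1/2\le|u_k|\le2$ and over any fixed compact convex set of parameters $z$ with $P$ positive definite. The positive constants $c,C$ may change from line to line. For a function of $x$ or $t$, the notation $O_*(a)$ means a bound of the form $Cae^{C|x|}$ or $Cae^{C|t|}$. We write $Z$ for a standard normal variable and $\phi$ for a standard normal density.

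### A.1 Comparison with a Gaussian posterior

Put $D(x)=V(x)-|x|^2/2$. By Taylor's theorem,

$$
D(x)=\tfrac16\nabla^3V(0)[x,x,x]+O_*(\varepsilon^2)=O_*(\varepsilon), \tag{8}
$$

and both estimates also hold for the first two derivatives.

Under $q$, write $x=\mu+c_kt+Y$. Here $t=u_k^T(x-\mu)/\sigma_k$ is standard normal, and $Y\sim\mathcal N(0,\Sigma-c_kc_k^T)$ is independent of $t$. As a density in $t$, the local marginal $r_k$ is proportional to $e^{-W}$, where

$$
W(t)=\tfrac12|\mu+c_kt|^2+D_k(t),\qquad D_k(t)=\mathbb E\,D(\mu+c_kt+Y).
$$

Let $F_0(q)=\mathrm{KL}\{q\,\|\,\mathcal N(0,I)\}$.

**Lemma 1.**

*(i) For each fixed $A$, we have $e^{-W(t)}\le C_Ae^{-A|t|}$ when $n$ is large. The densities $r_k$ and $\pi$ differ by $O(\varepsilon)$, in total variation and in their first two moments, from their counterparts for $D=0$. The same is therefore true of $U_kq$.*

*(ii) The function $F-F_0$ and its derivatives of any fixed order are $O(\varepsilon)$.*

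*(iii) On a fixed closed ball $\mathcal B$ about $z_0$, we have $cI\preceq\nabla^2F\preceq CI$ and*

$$
c|z-z_0|^2-C\varepsilon^2\le F(z)\le C(|z-z_0|^2+\varepsilon^2). \tag{9}
$$

*Any given neighbourhood of $z_0$ contains $\{F\le c'\}$ when $c'$ is small and $n$ is large.*

*Proof.* By (8), the convex function $W$ is within $O(\varepsilon)$ of $|\mu+c_kt|^2/2$ on bounded intervals. Also $|c_k|^2\ge\lambda_{\min}(\Sigma)$. Thus $W$ has outward slope at least $A$ at both ends of a sufficiently large fixed interval, and convexity gives the tail bound. The same argument along rays applies to $V$. The rest of (i) follows from (8) and the inequality $|e^{-a}-e^{-b}|\le|a-b|\max(e^{-a},e^{-b})$.

Next,

$$
F(q)=F_0(q)+\mathbb E_qD+\log\mathbb E_\phi e^{-D}.
$$

The last term is constant in $q$ and is $O(\varepsilon)$. Differentiating the Gaussian density in the middle term proves (ii).

The Hessian of $F_0$ at $z_0$ is a Fisher information matrix, so (ii) gives the Hessian bounds and $\nabla F(z_0)=O(\varepsilon)$. Moreover,

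$$
0\le F(z_0)\le\mathbb E_\phi(e^{-D}-1+D)\le\mathbb E_\phi\{D^2\max(1,e^{-D})\}=O(\varepsilon^2).
$$

This proves (9). Finally, Pinsker's inequality and (i) give $\mathrm{TV}\{q,\mathcal N(0,I)\}\le\sqrt{F(q)/2}+O(\varepsilon)$. Convergence of Gaussians to $\mathcal N(0,I)$ in total variation implies convergence of their parameters, which proves the last assertion. ∎

By (i) and (9), the Laplace approximation and the moment-matched Gaussian have $F=O(\varepsilon^2)$. So does GVB, since it minimizes $F$. By (iii), all three lie within $O(\varepsilon)$ of $z_0$.

### A.2 The residual left by moment matching

Let $H_1=t$, $H_2=t^2-1$ and $H_3=t^3-3t$. Subtract a constant from $W(t)-t^2/2$ to obtain a function $R$ with $\mathbb ER(Z)=0$, and write

$$
R=e_1H_1+\tfrac12e_2H_2+G,\qquad e_i=\mathbb E\{H_i(Z)R(Z)\}.
$$

Gaussian integration by parts gives $e_2=c_k^T(\mathbb E_q\nabla^2V-P)c_k$.

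The residual $e=(e_1,e_2)^T$ determines the derivatives of $F$ in the directions (2). These derivatives are the covariances under $q$ of $\log(q/\pi)$ with $u_k^Tx$ and with $-(u_k^Tx)^2/2$. Since $\mathbb E_q\{\log(q/\pi)\mid t\}$ equals $R(t)$ plus a constant,

$$
\begin{pmatrix}\partial_\nu F\\ \partial_\tau F\end{pmatrix}=J_ke,\qquad
J_k=\begin{pmatrix}\sigma_k&0\\-\sigma_ku_k^T\mu&-\sigma_k^2/2\end{pmatrix}. \tag{10}
$$

Define

$$
\kappa_k=\nabla^3V(0)[c_k,c_k,c_k],\qquad
\psi_i=\mathbb E\big[H_i(Z)\{e^{-R(Z)}-1+R(Z)\}\big],\quad i=1,2.
$$

**Lemma 2.**

*(i) We have $U_kz=z$ if and only if $e=\psi$.*

*(ii) If $z$ and $z'$ are both fixed by $U_k$, then $|e(z)|\le C\varepsilon^2$ and $|e(z)-e(z')|\le C\varepsilon^2|z-z'|$.*

*(iii) If $e=O(\varepsilon^2)$, then $\psi=(0,\kappa_k^2/2)^T+O(\varepsilon^3)$. Suppose in addition that $z$ depends on a parameter with bounded derivative, and that the derivative of $e$ is $O(\varepsilon^2)$. Then the derivative of the remainder is also $O(\varepsilon^3)$.*

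*Proof.* The equation $U_kz=z$ says that the density proportional to $\phi e^{-R}$ has mean zero and variance one. This means that $\mathbb E(H_ie^{-R})=0$ for $i=1,2$, which proves (i).

The function $G$ is $D_k$ minus its projection in $L^2(\phi)$ onto the polynomials of degree at most two. The cubic term of (8) contributes to $D_k$ a polynomial of degree at most three, whose $t^3$ coefficient is $\kappa_k/6$. Hence

$$
G=\tfrac16\kappa_kH_3+O_*(\varepsilon^2)=O_*(\varepsilon). \tag{11}
$$

Differentiating a Gaussian expectation in its mean or covariance uses at most two derivatives of the integrand. Thus (11) also holds after one differentiation in $z$.

Suppose that $U_kz=z$. By Lemma 1(i), the Gaussian proportional to $\exp(-|\mu+c_kt|^2/2)$ has mean $O(\varepsilon)$ and variance $1+O(\varepsilon)$. It follows that $R=O_*(\varepsilon)$. Since

$$
|e^{-R}-1+R|\le R^2\max(1,e^{-R}),
$$

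the tail bound in Lemma 1 gives $e=\psi=O(\varepsilon^2)$.

For two fixed points, (11) gives $R-R'=O_*(|e-e'|+\varepsilon|z-z'|)$, where primes denote values at $z'$. The mean value theorem then yields

$$
|e-e'|=|\psi-\psi'|\le C\varepsilon\,(|e-e'|+\varepsilon|z-z'|).
$$

Absorbing the first term on the right proves (ii).

Under the assumptions of (iii), $R=\kappa_kH_3/6+O_*(\varepsilon^2)$. Expanding the exponential gives

$$
\psi_i=\tfrac12\mathbb E(H_iR^2)+O(\varepsilon^3)=\frac{\kappa_k^2}{72}\,\mathbb E(H_iH_3^2)+O(\varepsilon^3),
$$

where $\mathbb E(H_1H_3^2)=0$ and $\mathbb E(H_2H_3^2)=36$. For the derivative, we have $\partial R=(\partial\kappa_k)H_3/6+O_*(\varepsilon^2)$ and

$$
\partial\psi_i=\mathbb E\{H_i(1-e^{-R})\,\partial R\}=\mathbb E(H_iR\,\partial R)+O(\varepsilon^3).
$$

Substitution completes the proof. ∎

## B Proofs of Theorems 2 and 4

We treat GMP as a perturbed block coordinate descent on $F$. The pattern of combining a decrease estimate with a gradient bound is standard; see Beck and Tetruashvili (2013).

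### B.1 Notation

Normalize the $u_k$ to have unit length. Let $\mathcal E_k$ be the span of $(u_k,0)$ and $(0,u_ku_k^T)$, let $\Pi_k$ be the orthogonal projection onto it, and put $\mathcal E=\sum_k\mathcal E_k$. By (2), the iterates lie in the affine space $\mathcal Z=z^0+\mathcal E$, where $z^0$ is the starting value.

The $2d$ spanning vectors have a block diagonal Gram matrix, with blocks $\Gamma$ and the Hadamard square $\Gamma\odot\Gamma$. The Schur product theorem gives $\Gamma\odot\Gamma-\Lambda I=(\Gamma-\Lambda I)\odot\Gamma\succeq0$. The vectors are therefore linearly independent, and

$$
\sum_k|\Pi_k\xi|^2\ge\Lambda|\xi|^2\qquad\text{for }\xi\in\mathcal E. \tag{12}
$$

By (10) and Lemma 2(ii), any $z,z'\in\mathcal B$ that are fixed by $U_k$ satisfy

$$
|\Pi_k\nabla F(z)|\le C\varepsilon^2,\qquad |\Pi_k\{\nabla F(z)-\nabla F(z')\}|\le C\varepsilon^2|z-z'|. \tag{13}
$$

When $D=0$, the update is continuous in $(z,u_k)$ and fixes $z_0$. By Lemma 1(i), there is therefore a smaller fixed closed ball $\mathcal B'$ about $z_0$ with $U_k\mathcal B'\subset\mathcal B$ for every $k$.

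### B.2 Proof of Theorem 2

**Part (a).** Let $z\in\mathcal B'$ and $z^+=U_kz$. The point $z^+$ is fixed by $U_k$, and $z^+-z\in\mathcal E_k$. Strong convexity and (13) give

$$
F(z)-F(z^+)\ge c|z^+-z|^2-C\varepsilon^2|z^+-z|\ge-C\varepsilon^4.
$$

Choose $c'$ such that $\{F\le c'\}\subset\mathcal B'$, and require $F(q^0)\le c'/2$. By induction, $F(q^j)\le F(q^0)+Cj\varepsilon^4$ as long as $Cj\varepsilon^4\le c'/2$. Theorem 1 gives (a) for these $j$. For larger $j$ the claim follows from $\mathrm{err}\le1$ after increasing $C$.

**Existence of a fixed point.** For $z\in\mathcal B'$, let $\chi(z)$ be the unique element of $\mathcal E$ such that

$$
\Pi_k\chi(z)=\Pi_k\nabla F(U_kz)\qquad\text{for all }k.
$$

The map $\chi$ is continuous, and (12) and (13) give $|\chi(z)|\le C\varepsilon^2\Lambda^{-1/2}$.

Send $z\in\mathcal Z\cap\mathcal B'$ to the minimizer of $F(\cdot)-\langle\chi(z),\cdot\rangle$ on $\mathcal Z\cap\mathcal B$. The point of $\mathcal Z$ nearest to $z_0$ lies at distance $\omega$ from it, and $|\nabla F|\le C(\omega+\varepsilon)$ there. By strong convexity, the minimizer lies within

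$$
C(\omega+\varepsilon+\varepsilon^2\Lambda^{-1/2}) \tag{14}
$$

of $z_0$. Since $\omega^2\le|z^0-z_0|^2\le C\{F(q^0)+\varepsilon^2\}$, the hypotheses place it in the interior of $\mathcal B'$.

Brouwer's theorem now gives a point $z^\star\in\mathcal Z$, within the distance (14) of $z_0$, with $\Pi_k\nabla F(z^\star)=\Pi_k\nabla F(U_kz^\star)$ for every $k$. Because $U_kz^\star-z^\star\in\mathcal E_k$, strong convexity forces $U_kz^\star=z^\star$.

**Convergence.** Define

$$
\Delta(z)=F(z)-F(z^\star)-\langle\nabla F(z^\star),z-z^\star\rangle,
$$

which is comparable to $|z-z^\star|^2$ on $\mathcal B$. For $z^+=U_kz$, the second bound in (13) gives $|\Pi_k\nabla\Delta(z^+)|\le C\varepsilon^2|z^+-z^\star|$. Strong convexity and Young's inequality then give

$$
\Delta(z)-\Delta(z^+)\ge c|z^+-z|^2-C\varepsilon^4|z^+-z^\star|^2. \tag{15}
$$

In particular, $\Delta$ can at most double within a sweep.

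Consider a sweep from $z$ to $z'$, and let $s^2$ be the sum of its squared step lengths. Every intermediate point is within $\sqrt d\,s$ of $z$. Comparing $z$ with the point reached after step $k$ gives

$$
|\Pi_k\nabla\Delta(z)|\le Cs+C\varepsilon^2|z-z^\star|.
$$

Since $z-z^\star\in\mathcal E$, the projection of $\nabla\Delta(z)$ onto $\mathcal E$ has length at least $c|z-z^\star|$. Applying (12) to this projection yields

$$
\Lambda|z-z^\star|^2\le Cs^2+C\varepsilon^4|z-z^\star|^2.
$$

When $\Lambda/\varepsilon^4=n^2\Lambda$ is sufficiently large, it follows that $s^2\ge c\Lambda|z-z^\star|^2$. Summing (15) over the sweep now gives

$$
\Delta(z')\le(1-c\Lambda)\Delta(z).
$$

By induction, all iterates stay within $C|z^0-z^\star|$ of $z^\star$, and hence in $\mathcal B'$, and they converge geometrically. Both error bounds follow from (14), (9) and Theorem 1. ∎

### B.3 Proof of Theorem 4

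The quantities $r_k$ and $Z_k$ in (1) depend only on the retained conditional. Hence (6) minimizes $F$ over the family (2), and $F$ never increases. Theorem 1 gives both error bounds.

Under (A1) and (A2), the iterates therefore remain within $O(\varepsilon)$ of $z_0$, and $\Pi_k\nabla F=0$ after step $k$. Let $z^\star$ minimize $F$ on $\mathcal Z\cap\mathcal B$. The convergence argument of Section B.2 applies with all terms involving $\varepsilon^2$ or $\varepsilon^4$ removed. It gives $\Delta(z')\le(1-c\Lambda)\Delta(z)$ for every $\Lambda>0$. ∎

## C Proof of Theorem 3

We separate the parameters into fast and slow variables and average over a sweep, following the classical method of averaging (Sanders et al., 2007). Note that $\lambda=O(\varepsilon^2)$, and that $z^0\to z_0$ by Lemma 1.

### C.1 Fast and slow variables

Write $h=(h',h'')$ and $P=P^0+\sum_k\tau_ku_ku_k^T$. Define

$$
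A=\sum_k\tau_kv_kv_k^T,\qquad \beta=\frac{\lambda}{|\alpha|^2}\sum_k\alpha_k\tau_k,\qquad y=(h',A),\qquad w=(h'',\beta).
$$

The pair $(A,\beta)$ determines the vector $(\tau_k)$, which equals $\beta\alpha/\lambda$ plus a fixed linear function of $A$. Thus $P$ is an affine function of $(A,\beta)$, and this function converges to

$$
P=\begin{pmatrix}I+A&\beta B\\ \beta B^T&I\end{pmatrix}. \tag{16}
$$

An update (2) with increment $\xi=(\nu,\tau)$ becomes

$$
y\leftarrow y+L_k\xi,\qquad w\leftarrow w+\lambda\widetilde L_k\xi,
$$

where

$$
L_k\xi=(\nu v_k,\ \tau v_kv_k^T),\qquad \widetilde L_k\xi=(\nu m_k,\ \tau\alpha_k/|\alpha|^2).
$$

For a full set of increments $\xi=(\xi_1,\ldots,\xi_4)$, put $L\xi=\sum_kL_k\xi_k$ and $\widetilde L\xi=\sum_k\widetilde L_k\xi_k$. Each $L_k$ is injective, and $L$ is onto. The kernel of $L$ consists of the increments with $\sum_k\nu_kv_k=0$ and $(\tau_k)\in\mathbb R\alpha$. By (A3), $\widetilde L$ maps this kernel bijectively onto the three-dimensional $w$-space.

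By Lemma 1(ii), $F(y,w)$ converges with all its derivatives, locally uniformly, to the function $F_0(y,w)$ computed from (16). Under (16),

$$
x''\mid x'\sim\mathcal N(h''-\beta B^Tx',I),
$$

and $y$ is a translate of the natural parameter of the marginal $q(x')$. The chain rule gives

$$
F_0(y,w)=\mathrm{KL}\{q(x')\,\|\,\phi\}+\tfrac12\mathbb E_q|h''-\beta B^Tx'|^2=\mathrm{KL}\{q(x')\,\|\,q_w\}+F_*(w),
$$

where $q_w=\mathcal N(\beta S_\beta Bh'',S_\beta)$ and

$$
F_*(w)=\tfrac12\log\det(I+\beta^2BB^T)+\tfrac12h''^T(I+\beta^2B^TB)^{-1}h''.
$$

Hence $F_0(\cdot,w)$ has a unique minimizer $y_*(w)$, which is smooth in $w$. The Hessian $\Omega(w)$ at this minimizer is the Fisher information of $q_w$, and is positive definite.

At $(y_*(w),w)$, in the limit $n\to\infty$, we have $\nabla_wF_0=\nabla F_*$, $\sigma_k^2=\rho_k(\beta)$ and $c_k=c_k(\beta)$.

### C.2 The initial sweeps

We claim that after $O(\log n)$ sweeps, $w=o(1)$ and $\nabla_yF=O(\varepsilon^2)$.

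Work in a small fixed neighbourhood of $(y,w)=(0,0)$, where $F$ is uniformly strongly convex in $y$. Let $g(y,w)$ be $F(y,w)$ minus its local minimum over $y$. Then $g$ is comparable to $|\nabla_yF|^2$ and is Lipschitz in $w$. Initially $g=o(1)$. By Lemma 1(i), an update from a sufficiently small neighbourhood of the origin has a small increment, and so stays in the neighbourhood where these facts hold.

After step $k$, equation (10) and Lemma 2(ii) give $L_k^T\nabla_yF=O(\varepsilon^2+\lambda)=O(\varepsilon^2)$. The step therefore decreases $g$ by at least

$$
c|\xi_k|^2-C(\varepsilon^2+\lambda)|\xi_k|\ge c|\xi_k|^2-C\varepsilon^4,
$$

after adjusting the constants. Since $L$ is onto, the same gradient estimate shows that $|\nabla_yF|\le C(\sum_k|\xi_k|+\varepsilon^2)$ at the start of the sweep.

A sweep thus replaces $g$ by at most $(1-c)g+C\varepsilon^4$, and it moves $w$ by $O(\lambda)$. By induction, the iterates remain $o(1)$ for $O(\log n)$ sweeps, after which $g=O(\varepsilon^4)$. This proves the claim.

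### C.3 The limiting sweep

Near $y_*(w)$, use the coordinates $(p,w)$, where $p=\varepsilon^{-2}\nabla_yF(y,w)$. By the implicit function theorem, $y\to y_*(w)$ as a function of $(p,w)$. This limit and those below hold in $C^1$ on bounded sets.

Apply an increment $\varepsilon^2\xi_k$ in direction $k$. Taylor's theorem gives

$$
p^+=p+\Omega(w)L_k\xi_k+o(1),\qquad w^+=w+\lambda\varepsilon^2\widetilde L_k\xi_k .
$$

By (10), the residual at the new point is

$$
e=J_k^{-1}\big(\varepsilon^2L_k^Tp^++\lambda\widetilde L_k^T\nabla_wF\big).
$$

It is $O(\varepsilon^2)$, together with its derivatives in $(p,w,\xi_k)$. By parts (i) and (iii) of Lemma 2, the condition that the new point be fixed by $U_k$ takes the form

$$
L_k^T\{p+\Omega(w)L_k\xi_k\}=f_k(w)+o(1), \tag{17}
$$

where

$$
f_k(w)=\Big(0,\ -\tfrac14\rho_k(\beta)\gamma\{c_k(\beta)\}^2\Big)^T-\ell\,\widetilde L_k^T\nabla F_*(w).
$$

The matrix $L_k^T\Omega L_k$ is invertible. Hence (17) has a solution that converges in $C^1$ to the solution of the limiting linear equation. This solution is the GMP update, because the family (2) contains only one point fixed by $U_k$.

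In the limit, step $k$ is an affine map of $p$. Its linear part is the projection onto $\{p:L_k^Tp=0\}$ that is orthogonal for the inner product given by $\Omega(w)^{-1}$. These four subspaces have trivial intersection. The product $\mathcal A(w)$ of the four projections is therefore a strict contraction in the corresponding norm, uniformly for bounded $w$.

It follows that the limiting sweep has a unique fixed point $p_*(w)$. Let $\xi_*(w)$ be its set of increments, and put $b(w)=\widetilde L\xi_*(w)$. These functions are smooth. With $\widetilde p=p-p_*(w)$ and $\delta=\lambda\varepsilon^2$, the actual sweep takes the form

$$
\widetilde p^{\,+}=\mathcal A(w)\widetilde p+o(1),\qquad
w^+=w+\delta\{b(w)+\mathcal C(w)\widetilde p+o(1)\}, \tag{18}
$$

for a smooth matrix function $\mathcal C$.

### C.4 The drift

Since the limiting sweep returns to $p_*$, we have $L\xi_*=0$. Let $M$ be the block lower triangular matrix with blocks $L_k^T\Omega L_i$ for $i\le k$. The four limiting equations (17) say that

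$$
L^Tp_*+M\xi_*=f .
$$

Define

$$
\Psi(w)=\ell F_*(w)+\frac14\int_0^\beta\sum_k\alpha_k\rho_k(s)\,\gamma\{c_k(s)\}^2\,ds.
$$

For $\xi\in\ker L$, the $\tau$-components equal $\alpha$ multiplied by the $\beta$-component of $\widetilde L\xi$. Consequently,

$$
\xi^TM\xi_*=\xi^Tf=-(\widetilde L\xi)^T\nabla\Psi(w)\qquad\text{for all }\xi\in\ker L.
$$

Also, for any $\xi\ne0$,

$$
\xi^TM\xi=\tfrac12(L\xi)^T\Omega L\xi+\tfrac12\sum_k(L_k\xi_k)^T\Omega L_k\xi_k>0.
$$

Identifying $\ker L$ with the $w$-space through $\widetilde L$, we conclude that

$$
b(w)=-Q(w)^{-1}\nabla\Psi(w), \tag{19}
$$

where $Q(w)$ is smooth and has positive definite symmetric part.

If $h''=0$, then $q_w$ is centred, so $\Omega$ is block diagonal between $h'$ and $A$. The matrix $Q$ is then block diagonal between $h''$ and $\beta$, and $\nabla\Psi=(0,-\Phi(\beta))$. The solution of $\dot w=b(w)$ with $w(0)=0$ therefore has $h''=0$ and

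$$
\dot\beta=\Phi(\beta)/Q_{\beta\beta}(0,\beta),\qquad Q_{\beta\beta}>0. \tag{20}
$$

By Section C.2, the iteration (18) starts with $\widetilde p=O(1)$ and $w=o(1)$. While $w$ stays bounded, it changes by $o(1)$ per sweep, and so does the norm in which $\mathcal A(w)$ is a contraction. Hence $\widetilde p$ stays bounded, and it is uniformly $o(1)$ after a further $O(\log n)$ sweeps.

The second equation in (18) is then an Euler scheme for $\dot w=b(w)$, with step $\delta$ and error $o(\delta)$ per step. By Gronwall's inequality, the iterates follow (20) uniformly on every compact time interval on which its solution exists.

If $\Phi>0$ on $[0,\beta]$, that solution reaches $\beta$ at a finite time $s$. After $\lfloor s/\delta\rfloor$ sweeps we therefore have

$$
\mu\to0,\qquad \sigma_k^2\to\rho_k(\beta),\qquad |c_k|\to1.
$$

By Lemma 1(i), $r_k$ tends to $\mathcal N(0,1)$ in the variable $t$, and hence to $\mathcal N\{0,\rho_k(\beta)\}$ in the variable $u_k^Tx$. Since $1/\delta=n/\lambda$, this proves part (b).

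### C.5 Convergence to the displaced fixed point

Under the assumptions of part (a), the solution of (20) tends to $\beta^\star$. Put $w^\star=(0,\beta^\star)$. The Hessian of $\Psi$ at $w^\star$ is block diagonal, with blocks

$$
\ell\,(I+\beta^{\star2}B^TB)^{-1}\qquad\text{and}\qquad-\Phi'(\beta^\star),
$$

so it is positive definite. Measure $w$ in the norm given by this Hessian, and $\widetilde p$ in the norm given by $\Omega(w^\star)^{-1}$. Since $\nabla\Psi(w^\star)=0$ and $Q^{-1}$ has positive definite symmetric part, (19) gives

$$
\|I+\delta\nabla b(w^\star)\|\le1-c\delta .
$$

Consider the convex set

$$
\mathcal U_r=\{\|\widetilde p\|\le r^2,\ \|w-w^\star\|\le r\}.
$$

Fix a small $r$ and then take $n$ large. For two points of $\mathcal U_r$, let $d_p$ and $d_w$ be the distances between their $\widetilde p$-components and between their $w$-components. Because (18) holds in $C^1$, the distances after a sweep satisfy

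$$
d_p^+\le(1-c)d_p+Cr^2d_w,\qquad d_w^+\le(1-c\delta)d_w+C\delta d_p, \tag{21}
$$

with $c$ and $C$ independent of $r$.

The centre $(0,w^\star)$ is mapped to $(o(1),\,w^\star+o(\delta))$. Together with (21), this shows that the sweep maps $\mathcal U_r$ into itself. The inequalities (21) also show that the sweep is a strict contraction on $\mathcal U_r$ for the distance $d_w+(2C/c)\,\delta d_p$.

By Section C.4, the iterates enter $\mathcal U_r$. They therefore converge to the unique fixed point of the sweep in that set. The $u_k$ are linearly independent, as are the $u_ku_k^T$, so every increment (2) vanishes at this point. It is thus fixed by each $U_k$.

Since $r$ can be taken arbitrarily small, the fixed point tends to $(0,w^\star)$ as $n\to\infty$. As in Section C.4, its local marginals tend to $\mathcal N\{0,\rho_k(\beta^\star)\}$. Finally, $\beta^\star>0$ and $B$ is invertible, so $S_{\beta^\star}\prec I$ and every $\rho_k(\beta^\star)$ is less than one. ∎
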